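# Distributed Predictive Control of Diffusion Networks under Random Actuator Failures: Stability and Sharp Stretched-Exponential Regret

Claude

*Autonomous unpublished manuscript*

**Abstract.** Distributed predictive control has regret that decays exponentially in the prediction horizon $k$ under stabilizability assumptions that are uniform in the network size. We study diffusion networks with scalar nodes and symmetric coupling in which each actuator has failed independently with a fixed probability, so that this uniformity is lost. For graphs of polynomial growth and spectral dimension at least $d$, smooth strongly convex costs and bounded disturbances, we give a local algorithm with expected long-run regret at most $C\exp(-ck^{d/(d+2)})$ per node and step. The bound excludes a set of failure patterns whose probability vanishes as the network grows. On large tori of dimension $d\ge2$ with quadratic costs, the least regret of any controller, centralized or not, is $\exp(-(c_*+o(1))k^{d/(d+2)})$ with high probability. The constant $c_*$ is determined by the lowest frequency of a clamped plate, and our algorithm attains it with a radius logarithmic in the accuracy. If the torus is made slightly open-loop unstable, the optimal exponent becomes $(d+1)/(d+3)$, a value that comes from the Stein–Tomas restriction theorem.

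## I. INTRODUCTION

A controller in a large network sees a neighborhood of its own node and has forecasts for a limited time. How large must the radius $\kappa$ and the horizon $k$ be for it to perform almost as well as a centralized controller that knows the whole future?

Two lines of work address this question. The first shows that optimal controllers depend weakly on distant nodes, so that little is lost by localizing them [2]–[4]. The second shows that they depend weakly on the distant future, so that predictive control has regret exponentially small in $k$ [5]–[7]. The two effects were combined for online optimization in [8], and for control by Xu, Kar and Qu [1]. The resulting design rule is that accuracy $\varepsilon$ is reached with $k$ and $\kappa$ of order $\log(1/\varepsilon)$.

The decay rates in the control results depend on stabilizability or controllability constants. These constants are set by the worst region of the network, and they deteriorate when actuators are scarce [9], [10]. Suppose that a fixed fraction of the actuators, however small, is missing at random. A large network then contains large regions with no actuator, and the guarantees degenerate as it grows. Such regions are rare, so the average node might still be well served. This leads to our question: *do bounded local resources still give near-optimal performance under random actuator failures, and how long a horizon is then necessary?*

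**Contribution**: We answer this question for diffusion networks with scalar nodes and symmetric coupling. These include consensus networks and the temperature dynamics of the building example in [1], without its integrator states. The failure probability is any number in $(0,1)$.

First, we give an algorithm with per-node stability and regret bounds that do not depend on the network size (Theorem 1). The bounds hold on graphs of polynomial growth, for smooth strongly convex costs and bounded, possibly inexact disturbance forecasts. They are averaged over the failure pattern, outside an event of vanishing probability.

Second, we determine the optimal regret on large tori of dimension $d\ge2$ with quadratic costs, including the constant in the exponent (Theorem 2). Exponential decay in $k$ is impossible for every controller. A horizon of order $(\log(1/\varepsilon))^{1+2/d}$ is necessary and sufficient, while a radius of order $\log(1/\varepsilon)$ still suffices.

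Third, we show that slightly unstable tori obey a different law (Theorem 3). With quadratic costs, the required horizon has order $(\log(1/\varepsilon))^{1+2/(d+1)}$, which is asymptotically *shorter* than in the marginally stable case. Here our stabilizing feedback uses a radius that varies with the local failure pattern.

**Notation**: $\|\cdot\|$ is the Euclidean, $L^2$ or operator norm, $\|\cdot\|_1$ is the $\ell^1$ norm, and $|\cdot|$ applied to a pair is its larger absolute entry. The graph distance is $d_{\mathcal G}$, the ball of radius $r$ around $i$ is $\mathcal N^r[i]$, and $\delta_j$ is the indicator vector of node $j$. On a lattice, $\nabla$ is the vector of forward differences and $\Delta\psi[i]=\sum_{j\sim i}(\psi[j]-\psi[i])$. Positive constants $c,C$ may change from line to line. They may depend on the model parameters and on fixed auxiliary parameters such as $q,\eta,K$, but never on $N,T,k,\kappa,D$ or the node.

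## II. PROBLEM SETUP AND PRELIMINARIES

### A. Problem Setting

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a connected graph with $N$ nodes, each with a scalar state and a scalar input. The dynamics are

$$x_{t+1}=Ax_t+Bu_t+w_t,\qquad A=(1+a)A_0,\qquad B=b\,\mathrm{diag}(\chi).\tag{1}$$

Here $A_0\succeq\frac12I$ is a symmetric stochastic matrix whose off-diagonal entries vanish outside $\mathcal E$. The number $a\in[0,1]$ is a growth rate, and $b>0$.

The *failure pattern* $\chi\in\{0,1\}^{\mathcal V}$ has independent entries with $\mathbb P(\chi[i]=1)=p\in(0,1)$. Node $i$ is *working* if $\chi[i]=1$. The pattern is fixed in time, and each node knows its own entry. We also write $\chi$ for $\mathrm{diag}(\chi)$, and we put $\nu=\log\frac1{1-p}$.

The cost of a trajectory is

$$\sum_{i\in\mathcal V}\Big(\sum_{t=0}^Tf_t[i](x_t[i])+\sum_{t=0}^{T-1}c_{t+1}[i](u_t[i])\Big).\tag{2}$$

The regret of an algorithm is $\mathrm{cost}(ALG)-\mathrm{cost}(OPT)$, where $OPT$ minimizes (2) offline with the same pattern and initial state.

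**Forecasts.** At time $t$, the past disturbances and the costs up to time $t+k$ are known locally. For $0\le\tau<k$ there are forecasts with $|\hat w_{t+\tau|t}[j]-w_{t+\tau}[j]|\le\phi_\tau$. They are *exact* if all $\phi_\tau=0$.

**Definition 1.** The *torus model* has $\mathcal G=\mathbb Z_n^d$ with $d\ge2$, $n\ge3$, and $A_0=I+h\Delta$ with $0<h\le1/(8d)$.

**Definition 2.** The *margin* of a set of nodes $S$ is

$$\sigma(S)=\min\big\{(\|(I-A)\psi\|^2+\|B\psi\|^2)^{1/2}:\ \|\psi\|=1,\ \mathrm{supp}\,\psi\subseteq S\big\}.$$

This is a local, quantitative Hautus test at the eigenvalue $1$. A small margin means that $S$ carries an almost stationary profile which the actuators barely touch.

## III. BACKGROUND

### A. The Offline Problem

It is convenient to relax the initial condition. Write $z_t=(x_t,u_t)$, and add variables $x_{-1},u_{-1},u_T$, each with cost $\frac\mu2\|\cdot\|^2$. Here $\mu$ is the strong convexity constant of Assumption 2 below. Let $F(z)$ be the total cost. For $0\le s\le T$, define

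$$(Jz)_s=x_s-Ax_{s-1}-Bu_{s-1},$$

and let $\bar w_s=w_{s-1}$ for $s\ge1$, with $\bar w_0$ the given initial state. The rows of $J$ are indexed by pairs $(s,j)$.

Let $z^*$ minimize $F$ subject to $Jz=\bar w$. Every trajectory of (1), with the added variables set to zero, is feasible. Hence $F(z^*)\le\mathrm{cost}(OPT)$.

Extend a multiplier $\lambda$ by zero to all times. Expanding the squares gives

$$\|J^\top\lambda\|^2=\sum_s\Big(\|(I-A)\lambda_s\|^2+\|B\lambda_s\|^2+\|A^{1/2}(\lambda_s-\lambda_{s+1})\|^2\Big).\tag{3}$$

If $\lambda$ is supported on the nodes $S$ and on $m$ consecutive times, then (3) and the Poincaré inequality on an interval give

$$\|J^\top\lambda\|\ge\max\{\sigma(S),\,c/m\}\,\|\lambda\|.\tag{4}$$

### B. Prior Results

Theorem 1 of [1] bounds the regret of truncated predictive control by a multiple of $(\delta^k+\delta^\kappa)T$, where $\delta<1$ depends on stabilizability and controllability constants. Uniform stabilizability forces $\sigma(\mathcal V)\ge c$. On a torus with $a=0$, however, a cube of side $R$ without working nodes gives $\sigma(\mathcal V)\le CR^{-2}$. Such cubes occur with $R$ of order $(\log N)^{1/d}$.

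Rare regions are a classical subject in random media. Donsker and Varadhan [11] found the exponent $d/(d+2)$ for the survival of a random walk among traps, with a constant given by the Dirichlet Laplacian. Our coarse graining in Theorem 5 is in the spirit of Sznitman's enlargement of obstacles [12]. The operator relevant to control is $h^2\Delta^2+b^2\chi$. It has fourth order and no maximum principle, and it leads to a different constant. Klopp and Wolff [13] studied Lifshitz tails at degenerate band edges in two dimensions, and the exponent in Theorem 3 is of that kind.

We use four published results.

- **(F1) Matrix Chernoff bound [14].** Suppose independent positive semidefinite $m\times m$ matrices have norm at most $\rho$ and their sum has mean $pI$. Then the least eigenvalue of the sum is at most $p/2$ with probability at most $me^{-p/(8\rho)}$.
- **(F2) Talagrand's inequality [15].** Let $\mathcal B,\mathcal B'$ be events for a product measure on $\{0,1\}^N$. Suppose each $\chi'\in\mathcal B'$ admits a nonnegative unit vector $y$ with $\sum_{i:\chi[i]\ne\chi'[i]}y[i]\ge t$ for all $\chi\in\mathcal B$. Then $\mathbb P(\mathcal B)\mathbb P(\mathcal B')\le e^{-t^2/4}$.
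- **(F3) Stein–Tomas theorem [16].** Let $\Sigma\subset\mathbb R^d$, $d\ge2$, be a compact smooth hypersurface with nonvanishing Gaussian curvature. If the Fourier transform of $\Psi$ is supported within distance $s\le1$ of $\Sigma$, then $\|\Psi\|_{L^{q_0}}\le Cs^{1/2}\|\Psi\|$ for $q_0=2(d+1)/(d-1)$.
- **(F4) Hedberg's theorem [17, Thm. 9.1.3].** Let $\Psi\in H^2(\mathbb R^d)$. If quasicontinuous representatives of $\Psi$ and $\nabla\Psi$ vanish outside an open set $U$, then $\Psi$ is an $H^2$ limit of functions in $C_c^\infty(U)$.

## IV. ALGORITHM DESIGN

No fixed window is adequate in every region of a large network. We therefore separate planning from stabilization, as in tube-based predictive control [18].

### A. Planning and Tracking

At time $t$, node $i$ takes the window

$$Q=\{(s,j):0\le s\le T,\ |s-t|\le k,\ d_{\mathcal G}(i,j)\le\kappa\}.$$

It minimizes $F$ subject only to the rows of $Jz=\bar w$ in $Q$, with forecasts in place of unknown disturbances. Call the minimizer $z^Q$. By (4), this problem is feasible for every failure pattern. Variables that do not appear in these rows are zero at the minimum, so only data within $\kappa+1$ hops are needed.

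**Algorithm 1: Plan-and-Track Predictive Control ($PTPC_{k,\kappa}$).** At each time $t$, each node $i$ does the following.

1. Compute $z^Q$ and keep the plan $(\hat x_t[i],\hat u_t[i])=z^Q_t[i]$.
2. Measure the tracking error $e_t[i]=x_t[i]-\hat x_t[i]$.
3. Apply $u_t[i]=\hat u_t[i]+v_t[i]$, where $v_t$ is the output of a tracker.

For $a=0$ we use the *damping tracker* $v_t[i]=-\chi[i]e_t[i]/(2b)$, which needs no communication.

### B. Extending to Unstable Networks

For $a>0$, damping cannot stabilize a large region without working nodes. On the torus we instead cancel the low moments of each error and let diffusion remove the rest. This follows the idea of Lebeau and Robbiano [19], in a system level implementation [20].

Extend $\chi$ periodically to $\mathbb Z^d$ and put $R_0=\lceil2^{d+1}d/p\rceil$. Let $R_j$ be the least integer $R\ge R_0$ such that the cube $j+\{0,\dots,R-1\}^d$ contains at least $pR^d/2$ working sites. It exists whenever at least $pN/2$ nodes work, which is the only case we use. Put $m_j=\lceil p2^{-d}R_j\rceil$.

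Appendix C constructs a vector $\gamma^j$, supported on the working sites of this cube, such that $\|\gamma^j\|_1\le2e^{2dR_j}$ and

$$\pi^j:=A\delta_j-\gamma^j\ \text{ is orthogonal to all polynomials of degree less than }m_j.\tag{5}$$

Project these vectors to the torus. Let $\ell_j=M_0R_j$, where $M_0=M_0(d,h,p)$ is an integer fixed in Appendix C. The *moment tracker* is

$$\zeta_t=e_t-\sum_j\sum_{s=1}^{\ell_j}A^{s-1}\pi^j\,\zeta_{t-s}[j],\qquad v_t=-\frac1b\sum_j\gamma^j\zeta_t[j],\tag{6}$$

with $\zeta_t=0$ for $t<0$. Node $j$ sends $\zeta_t[j]$ over $O(R_j)$ hops, and $R_j$ has a tail of order $e^{-pR^d/8}$. We put $a_0=\min\{h,1/M_0\}$.

## V. MAIN RESULTS

### A. Stability and Regret

**Assumption 1.** For a constant $L_0\ge1$, we have $|\mathcal N^r[i]|\le L_0(1+r)^{L_0}$ for all $i,r$, and $A_0[i,j]\ge1/L_0$ on edges. In addition, one of the following holds.

- **(D)** $a=0$, and for some $d\ge1$ we have $A^t[i,i]\le L_0(t^{-d/2}+1/N)$ for all $i$ and $t\ge1$. We then put $\beta=d/2$ and $s_N=N^{-2/d}$.
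- **(U)** The network is the torus model with $0<a\le a_0$. We then put $\beta=(d+1)/2$ and $s_N=N^{-1/d}$.

The bound in (D) is what we mean by spectral dimension at least $d$. By Nash inequalities [21], it holds on $d$-dimensional cubic meshes and tori with arbitrary edge weights bounded below. We set

$$\alpha=\frac\beta{\beta+1}=\begin{cases}d/(d+2)&\text{in case (D)},\\(d+1)/(d+3)&\text{in case (U)}.\end{cases}$$

**Assumption 2.** Each $f_t[i]$ and $c_t[i]$ is $\mu$-strongly convex and $L$-smooth, with minimum value $0$ at $0$. All entries of the initial state, the disturbances and the forecasts are bounded by $D$. We take $\phi_\tau\le2D$.

Let $\mathcal A$ be the event that $\sigma(\mathcal V)>s_N$ and at least $pN/2$ nodes work. For a function $X$ of the pattern, write $\|X\|_{(q)}=(\mathbb E[\mathbf 1_{\mathcal A}|X|^q])^{1/q}$.

**Theorem 1.** *Under Assumptions 1 and 2, $\mathbb P(\mathcal A)\ge1-Ce^{-c\sqrt N}$. For every $k\ge1$, every node $i$ and every $1\le q<\infty$, the trajectory of $PTPC_{k,k}$ satisfies*

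$$\Big\|\sup\max_t|z_t[i]|\Big\|_{(q)}\le C_qD.\tag{7}$$

*Its regret satisfies*

$$\Big\|\sup\big(\mathrm{cost}(PTPC_{k,k})-\mathrm{cost}(OPT)\big)\Big\|_{(1)}\le CND^2+CNT\Big(D^2e^{-ck^\alpha}+\sum_{\tau<k}e^{-c\tau^\alpha}\phi_\tau^2\Big).\tag{8}$$

*The suprema range over all admissible costs, initial states, disturbances and forecasts.*

The suprema are inside the expectation, so an adversary may choose the data after seeing which actuators failed. The stability bound (7) requires neither a long horizon nor accurate forecasts.

### B. The Optimal Regret

We now take the torus model with costs $f_t[i](x)=\frac12x^2$ and $c_t[i](u)=\frac12u^2$, exact forecasts, $x_0=0$ and $D=1$. Other constant state and input weights amount to changing $b$ and scaling the cost. For a given pattern, define

$$\mathcal R(ALG)=\limsup_{T\to\infty}\frac1{NT}\sup_w\big(\mathrm{cost}(ALG)-\mathrm{cost}(OPT)\big).$$

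Let $\mathcal R_k^*$ be the infimum of $\mathcal R$ over all controllers in which $u_t$ depends on the pattern, on $T$ and on $w_0,\dots,w_{t+k-1}$. These controllers may be centralized and nonlinear. They may also be randomized, in which case their expected cost is used.

The least fundamental frequency of a clamped plate of unit volume is

$$\omega_d=\inf\big\{\|\Delta\varphi\|/\|\varphi\|:\ 0\ne\varphi\in C_c^\infty(\mathbb R^d),\ |\mathrm{supp}\,\varphi|\le1\big\}>0.$$

Define $c_*$ by

$$c_*k^{\frac d{d+2}}=\min_{R>0}\Big(\frac{2kh\omega_d}{R^2}+\nu R^d\Big),\quad\text{so that}\quad c_*=\frac{d+2}2\,\nu^{\frac2{d+2}}\Big(\frac{4h\omega_d}d\Big)^{\frac d{d+2}}.\tag{9}$$

**Theorem 2.** *In this quadratic torus model, let $a=0$ and $\alpha=d/(d+2)$. There is $C_0=C_0(d,h,b,p)$ such that the following holds with $\kappa=\lceil C_0k^\alpha\rceil$. For every $\eta>0$, all $k\ge k_0(\eta)$ and all $n\ge n_0(k,\eta)$, with probability at least $1-\eta$,*

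$$e^{-(c_*+\eta)k^\alpha}\le\mathcal R_k^*\le\mathcal R(PTPC_{k,\kappa})\le e^{-(c_*-\eta)k^\alpha}.$$

Formula (9) balances two effects. A region of volume $R^d$ has no working node with probability $e^{-\nu R^d}$. If its shape is optimal, disturbances $k$ steps ahead still matter in it with weight $e^{-2kh\omega_d/R^2}$. The constant does not depend on $b$, so stronger or cheaper actuators do not improve it.

For $d=2,3$ the optimal plate is a ball, by the solution of Rayleigh's conjecture [22], [23]. In the plane this gives $\omega_2=\pi j_*^2$, where $j_*\approx3.196$ is the first positive zero of the Bessel expression $J_0I_1+J_1I_0$. Thus

$$\mathcal R_k^*=\exp\Big(-(2j_*+o(1))\sqrt{2\pi h\nu k}\Big)\qquad(d=2).$$

With the coupling $h=0.05$ of [1] and $p=1/2$, the constant is $c_*\approx2.98$.

**Theorem 3.** *In the quadratic torus model, let $0<a\le a_0$ and $\alpha=(d+1)/(d+3)$. There are $c,C>0$ such that for every $\eta>0$, all $k\ge k_0(\eta)$ and all $n\ge n_0(k,\eta)$, with probability at least $1-\eta$,*

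$$e^{-Ck^\alpha}\le\mathcal R_k^*\le\mathcal R(PTPC_{k,k})\le e^{-ck^\alpha}.$$

When $a>0$, the neutral frequencies of $A$ form a curved surface instead of a point. The regions that produce the lower bound are then thin tubes of length $R$ and width $\sqrt R$.

## VI. PROOF

The proof has four steps.

**Step 1**: Bound the probability that a neighborhood has a small margin. On the torus with $a=0$, find the sharp constant in this bound.

**Step 2**: Show that the sensitivity of $z^*$ to remote data decays at a rate given by the local margin. This bounds the error of the plans.

**Step 3**: Show that the trackers amplify this error by a factor with bounded moments. This gives Theorem 1 and the upper bounds in Theorems 2 and 3.

**Step 4**: Show that regions without working nodes create slow modes which no controller can anticipate. This gives the lower bounds.

### A. Proof of Step 1

Let $\Pi_s$ be the spectral projector of $A$ for the interval $[1-s,1+s]$. The following lemma says that vectors in its range are spread out. Its proof is in Appendix A.

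**Lemma 1.** *Under Assumption 1 there is $q_0>2$ such that, for $s_N\le s\le c$, every unit vector $\psi$ in the range of $\Pi_s$ satisfies $\sum_i|\psi[i]|^{q_0}\le Cs^{\beta(q_0/2-1)}$.*

**Theorem 4.** *Under Assumption 1, for each $M$ there is $s_0>0$ such that, whenever $s_N\le s\le s_0$ and $|S|\le s^{-M}$,*

$$\mathbb P(\sigma(S)\le s)\le2e^{-cs^{-\beta}}.$$

*Proof.* Let $U$ be the image under $\Pi_{C_1s}$ of the vectors supported on $S$. It is a deterministic subspace of dimension at most $|S|$.

Suppose a unit vector $\psi$ witnesses $\sigma(S)\le s$. Then $\|\psi-\Pi_{C_1s}\psi\|\le1/C_1$ and $\|\chi\psi\|\le s/b$. Take $C_1$ large and $s_0$ small. Normalizing $\Pi_{C_1s}\psi$ shows that the pattern belongs to

$$\mathcal B'=\{\|\chi\psi'\|^2\le p/8\text{ for some unit }\psi'\in U\}.$$

We compare this event with

$$\mathcal B=\{\|\chi\psi'\|^2\ge p/2\text{ for all unit }\psi'\in U\}.$$

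The compression of $\chi$ to $U$ is a sum of independent matrices of rank at most one, and its mean is $pI$. By Lemma 1, each has norm at most $Cs^{\beta(1-2/q_0)}$. Since $\dim U\le s^{-M}$, (F1) gives $\mathbb P(\mathcal B)\ge1/2$ for small $s_0$.

Take $\chi'\in\mathcal B'$ with witness $\psi'$. Put $\rho=C_2s^\beta$ and $y[i]=\min\{\psi'[i]^2,\rho\}$. For large $C_2$, Lemma 1 gives

$$\sum_i(\psi'[i]^2-y[i])\le\rho^{1-q_0/2}\sum_i|\psi'[i]|^{q_0}\le p/8.$$

Thus $\sum_i\chi[i]y[i]\ge3p/8$ for every $\chi\in\mathcal B$, whereas $\sum_i\chi'[i]y[i]\le p/8$. Also $\|y\|^2\le\rho$. Applying (F2) with $t=p/(4\sqrt\rho)$ gives $\mathbb P(\mathcal B')\le2e^{-p^2/(64\rho)}$. ∎

Take $S=\mathcal V$ and $s=s_N$, and note that $s_N^{-\beta}\ge\sqrt N$. Together with the scalar Chernoff bound, this proves the estimate for $\mathbb P(\mathcal A)$ in Theorem 1.

The sharp constant requires a discrete isoperimetric inequality for plates, also proved in Appendix A.

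**Lemma 2.** *Let $R\to\infty$ along a sequence. Let $\psi_R$ be finitely supported unit vectors on $\mathbb Z^d$, and let $X_R$ be sets of at most $R^d$ sites with $\|\psi_R\mathbf 1_{X_R^c}\|\to0$. Then $\liminf R^2\|\Delta\psi_R\|\ge\omega_d$.*

**Theorem 5.** *Let $A=I+h\Delta$ on $\mathbb Z^d$, with an independent pattern. Fix $\eta\in(0,1)$ and $M$. For all large $R$ and all $S$ with $|S|\le R^M$,*

$$\mathbb P\big(\sigma(S)\le(1-\eta)h\omega_dR^{-2}\big)\le e^{-(1-\eta)\nu R^d}.$$

*Proof.* Tile $\mathbb Z^d$ by cubes of side $\ell=\lceil\sqrt R\rceil$. Call a cube *sparse* if it has fewer than $\epsilon_0\ell^d$ working sites. For small $\epsilon_0$, the Chernoff bound shows that this has probability at most $e^{-(1-\eta/2)\nu\ell^d}$.

Put $m=\lceil R^d/\ell^d\rceil$. For large $R$, the probability that at least $m$ sparse cubes meet $S$ is at most

$$\big(R^Me^{-(1-\eta/2)\nu\ell^d}\big)^m\le e^{-(1-\eta)\nu R^d}.$$

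Outside this event, the union $X$ of the sparse cubes meeting $S$ has at most $R^d$ sites.

Suppose that a unit vector $\psi$ nevertheless witnesses $\sigma(S)\le(1-\eta)h\omega_dR^{-2}$. Then $\|\nabla\psi\|^2\le\|\Delta\psi\|\le CR^{-2}$ and $\|\chi\psi\|^2\le CR^{-4}$. On a cube $E$ that is not sparse, compare $\psi$ with its mean and use the Poincaré inequality. This gives

$$\|\psi\|_E^2\le C\epsilon_0^{-1}\big(\|\chi\psi\|_E^2+\ell^2\|\nabla\psi\|_E^2\big).$$

Summing over these cubes yields $\|\psi\mathbf 1_{X^c}\|^2\le C/R$. But $R^2\|\Delta\psi\|\le(1-\eta)\omega_d$. By Lemma 2, this cannot happen for arbitrarily large $R$. ∎

### B. Proof of Step 2

Fix a time $t$ and a node $i$. Let $\delta$ be the coordinate vector of $x_t[i]$ or of $u_t[i]$.

The gradients of $F$ at $z^*$ and at $z^Q$ both lie in the range of $J^\top$. Their difference is $G(z^*-z^Q)$ for a diagonal matrix $G$ with entries in $[\mu,L]$. Put $H=JG^{-1}J^\top$, which is invertible by (4). Then

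$$\langle\delta,z^*-z^Q\rangle=\langle g,\bar w-Jz^Q\rangle,\qquad g=H^{-1}JG^{-1}\delta.\tag{10}$$

To bound the tail of $g$, fix $K\ge1$ and $\eta\in(0,1)$. For $l\ge1$, let $Q_l$ be the set of rows $(s,j)$ with $|s-t|\le l$ and $d_{\mathcal G}(i,j)\le Kl$. Let $g^l$ be the vector supported on $Q_l$ that satisfies $Hg^l=JG^{-1}\delta$ on $Q_l$, and put $g^0=0$. The vector $JG^{-1}\delta$ is supported on $Q_1$, and $g^l=g$ for large $l$.

**Lemma 3.** *There are $s_\eta,C>0$ such that, for all $T$, $t$, $G$ and $m\ge0$,*

$$\|g-g^m\|_1\le\Theta_i(m):=\sum_{l\ge m}C(1+l)^Ce^{-l\theta_{i,l}},$$

*where*

$$\theta_{i,l}=\frac{(1-\eta)\sqrt{\mu/L}}{(1+a)(1+1/K)}\min\{\sigma(\mathcal N^{Kl}[i]),s_\eta\}.$$

*Proof.* We use exponential weights, following Combes and Thomas [24]. Fix $l\ge1$ and write $\theta=\theta_{i,l}$ and $\sigma=\sigma(\mathcal N^{Kl}[i])$. Give the row $(s,j)$ the weight

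$$W(s,j)=\theta\big(|s-t|+d_{\mathcal G}(i,j)/K\big).$$

Give $x_s[j]$ the weight $W(s,j)$ and $u_s[j]$ the weight $W(s+1,j)$.

Write $e^{\pm W}J^\top e^{\mp W}=\mathsf C\pm\mathsf S$. The entries of $\mathsf C$ and $\mathsf S$ are those of $J^\top$ multiplied by the cosh and the sinh of a weight difference. Only the entries coming from $A$ see a nonzero difference, and it is at most $\theta'=(1+1/K)\theta$. The matrix $A$ is nonnegative with row and column sums $1+a$. For small $s_\eta$ we therefore have

$$\|\mathsf S\|\le(1+a)\sinh\theta'\le(1-\tfrac\eta2)\sqrt{\mu/L}\,\sigma,\qquad\|\mathsf C-J^\top\|\le(1+a)(\cosh\theta'-1)\le\tfrac\eta4\sigma.$$

Since $G$ is diagonal, it commutes with the weights, and

$$\langle\lambda,e^WHe^{-W}\lambda\rangle=\langle(\mathsf C-\mathsf S)\lambda,G^{-1}(\mathsf C+\mathsf S)\lambda\rangle\ge\frac{\|\mathsf C\lambda\|^2}L-\frac{\|\mathsf S\lambda\|^2}\mu.\tag{11}$$

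For $\lambda$ supported on $Q_l$, (4) bounds the right side below by

$$L^{-1}\big((1-\tfrac\eta4)^2-(1-\tfrac\eta2)^2\big)\|J^\top\lambda\|^2\ge cl^{-2}\|\lambda\|^2.$$

For $\lambda=e^Wg^l$, the left side of (11) equals $\langle\lambda,e^WJG^{-1}\delta\rangle\le C\|\lambda\|$. Hence $\|e^Wg^l\|\le Cl^2$.

The vector $H(g^{l+1}-g^l)$ vanishes on $Q_l$ and equals $-Hg^l$ on $Q_{l+1}\setminus Q_l$. On the latter set $W\ge\theta l$, and $H$ only links rows whose weights differ by at most $3\theta$. So this vector has norm at most $Cl^2e^{-\theta l}$ on $Q_{l+1}$.

By (4), the compression of $H$ to $Q_{l+1}$ has an inverse of norm at most $Cl^2$. Since $|Q_{l+1}|\le Cl^C$, we obtain $\|g^{l+1}-g^l\|_1\le Cl^Ce^{-\theta l}$. Also $\|g^1\|_1\le C$. Summing over $l\ge m$ proves the lemma. ∎

Now apply Theorem 4 to $S=\mathcal N^{Kl}[i]$ with $s=l^{-1/(\beta+1)}$, so that $ls=s^{-\beta}=l^\alpha$. If $s<s_N$, then $\sigma(S)>s$ on $\mathcal A$ and the theorem is not needed. In both cases $\|e^{-l\theta_{i,l}}\|_{(q)}\le Ce^{-cl^\alpha}$. Summing gives, for every fixed $q$,

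$$\|\Theta_i(m)\|_{(q)}\le Ce^{-cm^\alpha}.\tag{12}$$

We can now bound the error of the plan $\hat z=(\hat x,\hat u)$ for $\kappa\le k$. Comparing $z^Q$ with the feasible point of least norm and using (4) gives $\|z^Q\|\le Ck^CD$. Hence $\bar w-Jz^Q$ has the following properties.

- It vanishes on the rows of $Q$ with $s\le t$.
- It is bounded by $\phi_\tau$ on the rows of $Q$ with $s=t+\tau+1$, where $g^\tau$ vanishes.
- It is bounded by $Ck^CD$ outside $Q$.

Let $\Xi_i$ be the supremum, over $T,t,\delta$ and the admissible $G$, of the $\ell^1$ mass of $g^k$ at distance greater than $\kappa$ from $i$. Then (10) gives

$$|\hat z_t[i]-z_t^*[i]|\le\varepsilon_i:=\sum_{\tau<k}\Theta_i(\tau)\phi_\tau+Ck^CD\big(\Theta_i(k)+\Xi_i\big).\tag{13}$$

Using (10) with an empty window, for which $z^Q=0$, also gives $|z_t^*[i]|\le D\Theta_i(0)$.

If $\kappa=k$ and $K=1$, then $\Xi_i=0$. The smaller radius in Theorem 2 relies on the following percolation estimate, proved in Appendix B.

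**Lemma 4.** *In the quadratic torus model with $a=0$, there is $c_1=c_1(d,h,b,p)>0$ such that $\|\Xi_i\|_{(3)}\le Ck^Ce^{-c_1\kappa}$ whenever $n$ is large in terms of $K$ and $k$.*

### C. Proof of Step 3 (Stability and Regret)

The tracking error obeys

$$e_{t+1}=Ae_t+Bv_t+r_t,\qquad r_t=-\big(J(\hat z-z^*)\big)_{t+1}.$$

Both trackers are linear and time invariant. Let $\Gamma_s[i,j]$ be the pair $(e_s[i],v_s[i])$ produced by $e_0=\delta_j$ and $r=0$. Then

$$(e_t,v_t)=\Gamma_te_0+\sum_{s<t}\Gamma_{t-1-s}\,r_s.$$

The following bounds are proved in Appendix C.

**Lemma 5.** *Fix $q<\infty$.*

1. *In case (D), the damping tracker satisfies $\sum_{s,j}\|\Gamma_s[i,j]\|_{(q)}\le C_q$.*
2. *In the torus model with $0\le a\le a_0$, the moment tracker satisfies $|\Gamma_s[i,j]|\le\Upsilon_ie^{-\theta_0(s+d_{\mathcal G}(i,j))}$ on $\mathcal A$. Here $\theta_0>0$ is a constant and $\|\Upsilon_i\|_{(q)}\le C_q$. In particular, it satisfies the bound in part 1.*

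*Proof of Theorem 1.* By (13), $|z_t[i]-z_t^*[i]|\le X_i+Y_{t,i}$ for $0\le t\le T$, where

$$X_i=\varepsilon_i+C\sum_{s,j}|\Gamma_s[i,j]|\sum_{l\in\mathcal N^1[j]}\varepsilon_l,\qquad Y_{t,i}=\sum_j|\Gamma_t[i,j]|\big(D+D\Theta_j(0)+\varepsilon_j\big).$$

These quantities do not depend on $T$ or on the adversary's choices.

The gradient of $F$ at $z^*$ is orthogonal to $\ker J$, which contains $z-z^*$. Smoothness therefore gives

$$\mathrm{cost}(PTPC_{k,\kappa})-\mathrm{cost}(OPT)\le\frac L2\|z-z^*\|^2\le C\sum_i\Big(TX_i^2+\big(\textstyle\sum_tY_{t,i}\big)^2+D^2\Theta_i(0)^2\Big).\tag{14}$$

The last term accounts for time $-1$. By Hölder's inequality and Lemma 5,

$$\|X_i\|_{(q')}\le C\max_j\|\varepsilon_j\|_{(q)}\qquad\text{for }1\le q'<q.\tag{15}$$

Now take $\kappa=k$, $K=1$ and $\eta=1/2$. By (12) and (13),

$$\|\varepsilon_j\|_{(q)}\le C\sum_{\tau<k}e^{-c\tau^\alpha}\phi_\tau+CDe^{-ck^\alpha}\le CD.$$

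Hölder's inequality and Lemma 5 then also give $\|\sum_tY_{t,i}\|_{(q)}\le CD$ for every $q$.

Bound (7) follows from $|z_t[i]|\le D\Theta_i(0)+X_i+Y_{t,i}$. Bound (8) follows from (14), from (15) with $q'=2$, and from the Cauchy–Schwarz inequality in $\tau$. ∎

*Proof of the upper bounds in Theorems 2 and 3.* Divide (14) by $NT$ and let $T\to\infty$. With (15), this gives

$$\|\mathcal R(PTPC_{k,\kappa})\|_{(1)}\le C\max_j\|\varepsilon_j\|_{(q)}^2\qquad\text{for every }q>2.\tag{16}$$

The upper bound in Theorem 3 follows from the preceding estimate of $\varepsilon_j$, Markov's inequality and $\mathbb P(\mathcal A)\to1$.

For Theorem 2 we have $\mu=L=1$ and $a=0$. Fix $\eta\le1/10$, and take $K=1/\eta$ and $q=2(1+\eta)/(1-\eta)\le3$. Writing $\sigma_l=\sigma(\mathcal N^{Kl}[i])$, we get $q\theta_{i,l}=2\min\{\sigma_l,s_\eta\}$.

Let $k\le l\le k^2$. For large $n$, the ball $\mathcal N^{Kl+1}[i]$ embeds in $\mathbb Z^d$, so Theorem 5 applies. Put $s(R)=(1-\eta)h\omega_dR^{-2}$. Choose a geometric grid $\varrho_0<\dots<\varrho_m$ with ratio $1+\eta$, consisting of fixed multiples of $l^{1/(d+2)}$, such that

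$$2l\,s(\varrho_0)\ge c_*l^\alpha\qquad\text{and}\qquad(1-\eta)\nu\varrho_m^d\ge c_*l^\alpha.$$

Its size does not depend on $l$. Split the expectation according to the position of $\sigma_l$ among the numbers $s(\varrho_j)$. For large $k$, Theorem 5 and (9) give

$$\mathbb Ee^{-ql\theta_{i,l}}\le2e^{-c_*l^\alpha}+\sum_{j<m}e^{-2l\,s(\varrho_{j+1})-(1-\eta)\nu\varrho_j^d}\le Ce^{-(1-3\eta)c_*l^\alpha}.$$

By (12), the terms with $l>k^2$ contribute at most $Ce^{-ck^{2\alpha}}$ to $\|\Theta_i(k)\|_{(q)}$. Since $2/q\ge1-2\eta$, we conclude that

$$\|\Theta_i(k)\|_{(q)}^2\le Ck^Ce^{-(1-5\eta)c_*k^\alpha}.$$

Take $C_0=c_*/c_1$. Then $\kappa\le k$ for large $k$, and Lemma 4 gives the same bound for $\Xi_i$. Insert both bounds into (13) and (16), and apply Markov's inequality. As $\eta$ is arbitrary, the upper bound follows. ∎

### D. Proof of Step 4 (Lower Bounds)

**Lemma 6.** *Consider the quadratic torus model with $0\le a\le a_0$, and fix $\eta\in(0,1)$. Let $\psi_0\ne0$ be a vector on $\mathbb Z^d$, supported on at most $v$ sites of a cube of side $\ell$. Suppose $\|(I-A)\psi_0\|\le s\|\psi_0\|$ with $s\le s_0(\eta)$. Then for all large $n$, with probability at least $1-\eta$,*

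$$\mathcal R_k^*\ge c_\eta\,\ell^{-2d}e^{-(1+\eta)(\nu v+2ks)}.$$

*Proof.* We work on $\mathcal A$, whose probability tends to one.

*Slow modes.* Since $\sigma(\mathcal V)>0$, there is a basis of vectors $\psi$, orthonormal for $\langle\cdot,A\,\cdot\rangle$, with

$$\big((I-A)^2+B^2\big)\psi=(\rho+\rho^{-1}-2)A\psi,\qquad\rho=\rho_\psi\in(0,1).\tag{17}$$

Place translates of $\psi_0$ on a grid of spacing $\ell+2$. Each avoids all working nodes with probability at least $e^{-\nu v}$, independently of the others. With probability tending to one, the number $N_0$ of such translates satisfies

$$N_0\ge cN\ell^{-d}e^{-\nu v}.$$

These translates have disjoint supports, and so do their images under $I-A$. On their span, the Rayleigh quotient of (17) is therefore at most $s^2/(1-s)$. Note that $(\log\rho)^2\le\rho+\rho^{-1}-2$. For small $s_0$, the min-max principle gives $N_0$ basis vectors with $\rho\ge e^{-(1+\eta)s}$. Call them *slow*, and put

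$$y_\psi=\big((\rho I-A)\psi,\,-B\psi\big).$$

*Slow modes cause regret.* Let the $w_t[j]$, $t\in\mathbb Z$, be independent uniform signs. On the whole time axis, $JJ^\top$ acts by

$$(JJ^\top\lambda)_t=(I+A^2+B^2)\lambda_t-A\lambda_{t-1}-A\lambda_{t+1}.$$

By (17), its inverse maps the datum $A\psi$ in row $t_0$ to $\lambda_t=\rho^{|t-t_0|}\psi/(\rho^{-1}-\rho)$. Hence $z^\infty=J^\top(JJ^\top)^{-1}(w_{t-1})_{t\in\mathbb Z}$ is well defined and bounded.

Let $J_T$ be the constraint matrix of the original problem on $[0,T]$, whose first row fixes $x_0$. On $[0,T]$, the trajectory $z^\infty$ satisfies these constraints except in the first row. It lies in the range of $J_T^\top$ up to a bounded term at time $T$. By Lemma 5, $J_T$ has a right inverse bounded uniformly in $T$. So, for a fixed pattern, $\|z^{OPT}-z^\infty\|$ on $[0,T]$ is bounded uniformly in $T$ and $w$.

The regret of any trajectory $z$ is therefore

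$$\tfrac12\|z-z^{OPT}\|^2\ge\tfrac14\|z-z^\infty\|^2-O(1)\qquad\text{as }T\to\infty.$$

A controller's $z_t$ is independent of $w_{t+k}$. Let $Z$ be the coefficient matrix of $w_{t+k}$ in $z_t^\infty$. Conditioning on all other randomness gives $\mathbb E\|z_t-z_t^\infty\|^2\ge\|Z\|_F^2$, where $\|\cdot\|_F$ is the Frobenius norm.

The datum $w_{t+k}$ lies in row $t+k+1$, so $ZA\psi=\rho^ky_\psi/(\rho^{-1}-\rho)$. The vectors $A^{1/2}\psi$ are orthonormal and $\|A\|\le2$. The supremum over $w$ is at least the average over the signs, and thus

$$\mathcal R_k^*\ge\frac{\|Z\|_F^2}{4N}\ge\frac cN\,e^{-2(1+\eta)ks}\sum_{\psi\text{ slow}}\|y_\psi\|^2.\tag{18}$$

*The last sum is not too small.* This needs proof, because an uncontrollable stable mode has $y_\psi=0$. Let $\Gamma_t$ be the response of the moment tracker, and let $\Gamma_t^e$ be its state part. The dynamics give

$$\Gamma_t^\top y_\psi=\rho(\Gamma_t^e)^\top\psi-(\Gamma_{t+1}^e)^\top\psi.$$

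For small $s_0$, slow modes have $\rho\ge e^{-\theta_0/2}$. By Lemma 5 we may telescope to get $\psi=\sum_{t\ge0}\rho^{-t-1}\Gamma_t^\top y_\psi$. The same lemma and Schur's test then yield

$$\tfrac12\le\|\psi\|^2\le C\sum_i\Upsilon_i^2|y_\psi[i]|^2.$$

Put $n_i=\sum_{\psi\text{ slow}}|y_\psi[i]|^2$. The matrix with columns $\psi$ has norm at most $\sqrt2$. The matrix with columns $y_\psi$ therefore has bounded norm, and $n_i\le C$. Summing over the slow modes and using Hölder's inequality gives

$$\frac{N_0}N\le\frac CN\sum_i\Upsilon_i^2n_i\le C\Big(\frac1N\sum_i\Upsilon_i^{2+2/\eta}\Big)^{\frac\eta{1+\eta}}\Big(\frac1N\sum_in_i\Big)^{\frac1{1+\eta}}.$$

By Lemma 5 and Markov's inequality, the first bracket is at most $C_\eta$ outside an event of probability $\eta/2$. Then $\frac1N\sum_in_i\ge c_\eta(N_0/N)^{1+\eta}$. Substituting this into (18) proves the lemma. ∎

*Proof of the lower bound in Theorem 2.* Choose $\varphi\in C_c^\infty(\mathbb R^d)$ with $|\mathrm{supp}\,\varphi|\le1$ and $\|\Delta\varphi\|\le(1+\eta)\omega_d\|\varphi\|$. Let $R$ be the minimizer in (9), and put $\psi_0[j]=\varphi(j/R)$. For large $k$, Taylor expansion and Riemann sums show that Lemma 6 applies with

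$$v\le(1+\eta)R^d,\qquad s=(1+2\eta)h\omega_dR^{-2},\qquad\ell\le CR.$$

Then $\nu v+2ks\le(1+2\eta)c_*k^\alpha$. Since $\eta$ is arbitrary, the bound follows. ∎

*Proof of the lower bound in Theorem 3.* We use Knapp's example [16]. Choose $\xi_1$ with $(1+a)(1-2h(1-\cos\xi_1))=1$. For a fixed nonzero $\varphi\in C_c^\infty(\mathbb R^d)$, put

$$\psi_0[j]=e^{\mathrm i\xi_1j_1}\varphi\big(j_1/R,\ j_2/\sqrt R,\dots,j_d/\sqrt R\big).$$

In $(I-A)\psi_0$, the undifferenced term cancels. What remains are first differences of $\varphi$ in $j_1$ and second differences in the other coordinates, all of size $O(1/R)$. Thus the real or the imaginary part of $\psi_0$ satisfies Lemma 6 with $s=C/R$, $v\le CR^{(d+1)/2}$ and $\ell\le CR$. Taking $R=k^{2/(d+3)}$ gives $\nu v+2ks\le Ck^\alpha$. ∎

## VII. CONCLUSION

Local predictive control of the diffusion networks studied here remains near-optimal under random actuator failures, although uniform stabilizability is lost. The regret no longer decays exponentially in the horizon. On large tori with quadratic costs, we found its exact exponent and constant in the marginally stable case, and its exact exponent in the slightly unstable case. Our proofs use scalar nodes and symmetric coupling, and our lower bounds concern the horizon rather than the radius. Nonsymmetric dynamics, strong instability and the constant in Theorem 3 remain open.

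## APPENDIX

### A. Proofs of the Lemmas in Step 1

*1) Proof of Lemma 1.* In case (D), let $s\le1/2$ and $t=\lceil1/s\rceil$. Then $\Pi_s\preceq CA^t$, so

$$\psi[i]^2\le\Pi_s[i,i]\le C(s^{d/2}+1/N)\le Cs^\beta.$$

This gives the claim with $q_0=4$.

In case (U), the symbol of $A$ on $[-\pi,\pi]^d$ is

$$\hat A(\xi)=(1+a)\Big(1-2h\sum_l(1-\cos\xi_l)\Big).$$

Since $0<a\le h$, the surface $\Sigma=\{\hat A=1\}$ lies in $(-\pi/2,\pi/2)^d$ and avoids the origin. The Hessian of $\hat A$ is negative definite there. So $\Sigma$ is smooth with nonvanishing curvature, and $\{|\hat A-1|\le s\}$ lies within distance $Cs$ of $\Sigma$ for small $s$.

View $\psi$ as an $n$-periodic trigonometric polynomial on $\mathbb R^d$ with frequencies in this set. Fix a Schwartz function $\varphi$ with compact Fourier support and $|\varphi|\ge1$ on $[0,1]^d$. Put $\Psi=\psi\,\varphi(\cdot/n)$.

Parseval's identity on each period cube gives $\|\Psi\|\le C$. Because $s\ge1/n$, the Fourier support of $\Psi$ lies within distance $Cs$ of $\Sigma$. In particular, $\Psi$ equals its convolution with a fixed Schwartz function, so its $\ell^{q_0}(\mathbb Z^d)$ norm is at most $C\|\Psi\|_{L^{q_0}}$.

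Now (F3) gives $\sum_i|\psi[i]|^{q_0}\le Cs^{q_0/2}$ for $q_0=2(d+1)/(d-1)$. Finally, $q_0/2=\beta(q_0/2-1)$. ∎

*2) Proof of Lemma 2.* Suppose that $R^2\|\Delta\psi_R\|\le\omega<\omega_d$ along a subsequence. Then $\|\nabla\psi_R\|\le C/R$.

We first localize. Choose $\varphi\in C_c^\infty(\mathbb R^d)$ with $\sum_{y\in\mathbb Z^d}\varphi(\cdot-y)^2=1$, and put $\varphi_y=\varphi(\cdot/(MR)-y)$. The discrete product rule gives

$$\Big(\sum_y\|\Delta(\varphi_y\psi_R)\|^2\Big)^{1/2}\le\|\Delta\psi_R\|+\frac{C\|\nabla\psi_R\|}{MR}+\frac C{(MR)^2}\le\frac{\omega'}{R^2},$$

where $\omega'<\omega_d$ once $M$ is fixed large enough.

Choose $\epsilon_R>0$ with $\|\psi_R\mathbf 1_{X_R^c}\|\le\epsilon_R\to0$. Then

$$\sum_y\Big(R^4\|\Delta(\varphi_y\psi_R)\|^2+\epsilon_R^{-1}\|\varphi_y\psi_R\mathbf 1_{X_R^c}\|^2\Big)\le(\omega'^2+\epsilon_R)\sum_y\|\varphi_y\psi_R\|^2.$$

The same inequality holds for at least one $y$ with $\varphi_y\psi_R\ne0$. Normalize that piece and translate it, together with $X_R$. We may thus assume that $\psi_R$ is supported within distance $CMR$ of the origin, that $R^2\|\Delta\psi_R\|\le\omega'+o(1)$, and that $\|\psi_R\mathbf 1_{X_R^c}\|\to0$.

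Next we pass to the continuum. The functions $\Psi_R(x)=R^{d/2}\psi_R[\lfloor Rx\rfloor]$ have unit norm and uniformly bounded support. Since $\|\nabla\psi_R\|\le C/R$ still holds, they satisfy $\|\Psi_R(\cdot+y)-\Psi_R\|\le C(\|y\|+1/R)$. By the Kolmogorov–Riesz theorem, a subsequence converges in $L^2$ to a unit function $\Psi$. Testing against smooth functions gives $\|\Delta\Psi\|\le\omega'$, so $\Psi\in H^2(\mathbb R^d)$.

The rescaled sets $X_R$ have volume at most one, and the norm of $\Psi$ outside them tends to zero. Hence $|\{|\Psi|>t\}|\le1$ for each $t>0$, and so $|\{\Psi\ne0\}|\le1$. Moreover, $\nabla\Psi=0$ almost everywhere on $\{\Psi=0\}$.

Quasicontinuous representatives of $\Psi$ and $\nabla\Psi$ therefore vanish outside a set of volume at most one. For any $\epsilon>0$, this set lies in an open set of volume at most $1+\epsilon$. By (F4) and scaling, $\omega'\ge(1+\epsilon)^{-2/d}\omega_d$. Letting $\epsilon\to0$ gives a contradiction. ∎

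### B. Proof of Lemma 4 in Step 2

Identify $\mathcal N^{Kk+1}[i]$ with a subset of $\mathbb Z^d$, and extend the pattern independently to the rest of the lattice. Tile the lattice by cubes of a constant side $\ell$. Call a cube *good* if its working sites affinely span $\mathbb R^d$. The probability $\epsilon_\ell$ that a cube is not good tends to zero as $\ell\to\infty$.

A function on a cube whose second differences all vanish is affine. If the cube is good and the function also vanishes at the working sites, it is zero. There are finitely many patterns on a cube, so on every good cube $E$,

$$\|\psi\|_E^2\le C\big(\|\nabla^2\psi\|_E^2+\|\chi\psi\|_E^2\big).$$

Plancherel's identity gives $\|\nabla^2\psi\|=\|\Delta\psi\|$ on $\mathbb Z^d$. Summing over the good cubes and using (3), we obtain

$$\|\mathbf 1_{\rm good}\lambda\|\le C\|J^\top\lambda\|\qquad\text{for }\lambda\text{ supported on }Q_k.\tag{19}$$

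Give an edge length $1$ if both endpoints lie in good cubes, and length $0$ otherwise. Let $d_\chi$ be the resulting path distance. Use the weight $W(s,j)=\theta_1d_\chi(i,j)$ in (11), with $\theta_1\le1$. It changes only across edges of length $1$. So (19) gives

$$\|\mathsf S\lambda\|+\|(\mathsf C-J^\top)\lambda\|\le C\theta_1\|J^\top\lambda\|.$$

For a small constant $\theta_1$ independent of $K$, the argument following (11) yields $\|e^Wg^k\|\le Ck^2$. Hence

$$\Xi_i\le Ck^C\exp\Big(-\theta_1\min_{j:\,d_{\mathcal G}(i,j)>\kappa}d_\chi(i,j)\Big).\tag{20}$$

Put $l=\lfloor\kappa/\ell\rfloor-d$. We may assume $l\ge1$, since otherwise (20) already proves the lemma. A path from $i$ to distance greater than $\kappa$ induces a walk on the cubes. Erasing its loops leaves a self-avoiding walk of at least $l$ steps, each of which comes from a distinct step of the path.

The probability that some self-avoiding $l$-step walk from the cube of $i$ meets at least $l/4$ cubes that are not good is at most $(2d)^l2^{l+1}\epsilon_\ell^{l/4}$. Fix $\ell$ so that this is at most $2e^{-l}$. Outside this event, at least $l/2$ steps of each such walk join two good cubes. The minimum in (20) is then at least $l/2$. Therefore $\mathbb E\,\Xi_i^3\le Ck^C(e^{-3\theta_1l/2}+2e^{-l})$, which proves the lemma. ∎

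### C. Proof of Lemma 5 in Step 3

*1) The damping tracker.* The closed-loop matrix is $P=A-\chi/2$, and $0\preceq P\preceq I$. The entry $P^s[i,j]$ vanishes unless $j\in S=\mathcal N^s[i]$. For such $j$, it is unchanged when $P$ is compressed to $S$.

Suppose every node of $S$ is within distance $R\ge1$ of a working node. Join each node to a nearest working node by a shortest path, and apply the Cauchy–Schwarz inequality along that path. Each edge and each working node is used at most $CR^{L_0}$ times. For $\psi$ supported on $S$, this gives

$$\|\psi\|^2\le CR^{L_0+1}\Big(\sum_{\{j,l\}\in\mathcal E}A[j,l](\psi[j]-\psi[l])^2+\tfrac12\|\chi\psi\|^2\Big)=CR^{L_0+1}\langle\psi,(I-P)\psi\rangle.$$

With $R=\lceil s^{1/(L_0+2)}\rceil$, it follows that $|P^s[i,j]|\le e^{-cR}$.

A ball of radius $R$ is either the whole graph or has more than $R$ nodes. So the probability that $\mathcal A$ holds and the supposition fails is at most $|S|(1-p)^R$. In that case we use $|P^s[i,j]|\le1$. Thus $\sum_j\|\Gamma_s[i,j]\|_{(q)}\le Cs^Ce^{-cR}$ for $s\ge1$, which is summable in $s$. ∎

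*2) Construction of the vectors in (5).* Take $m$ distinct points of $\{0,\dots,R-1\}$ and an evaluation point in $\{-1,0,1\}$. The Lagrange coefficients have absolute sum at most

$$\sum_{l=1}^m\frac{R^{m-1}}{(l-1)!\,(m-l)!}=\frac{(2R)^{m-1}}{(m-1)!}\le e^{2R}.$$

Now let $X\subseteq\{0,\dots,R-1\}^d$ have density at least $\epsilon$, and let $m\le\lceil\epsilon2^{1-d}R\rceil$. Consider polynomials of degree less than $m$ in each variable. We claim that evaluation at any point of $\{-1,0,1\}^d$ is a combination of evaluations on $X$, with coefficients of absolute sum at most $e^{2dR}$.

The case $d=1$ was just shown. For $d\ge2$, at least $\epsilon R/2$ of the slices with fixed last coordinate have density at least $\epsilon/2$. Apply the induction hypothesis in $m$ of these slices, and then interpolate in the last coordinate. This proves the claim.

Take $\epsilon=p/2$ and apply the claim to each point in the support of $A\delta_j$. Since $\|A\delta_j\|_1\le2$, this gives $\gamma^j$ and (5).

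*3) The moment tracker.* Write $R=R_j$ and $m=m_j$, so that $2d\le m\le R$. We first work on $\mathbb Z^d$. By (5) and Taylor's theorem, the Fourier transform of $\pi^j$ satisfies

$$|\hat\pi^j(\xi)|\le4e^{2dR}\frac{(\sqrt dR\|\xi\|)^m}{m!}\le e^{CR}\|\xi\|^m.$$

The symbol of $A_0$ lies between $0$ and $e^{-4h\|\xi\|^2/\pi^2}$. For $a\le1/M_0$ we also have $(1+a)^{\ell_j}\le e^R$. Maximizing over $\xi$ gives

$$\|A^{\ell_j}\pi^j\|\le e^{CR}M_0^{-m/2},$$

where $C$ depends only on $d$ and $h$.

This vector has at most $(5M_0R)^d$ nonzero entries. Since $m\ge2d$, its $\ell^1$ norm is at most $e^{CR}M_0^{-m/4}$. Since also $m\ge p2^{-d}R$, we can fix $M_0=M_0(d,h,p)$ so that this norm is at most $\frac12e^{-R}$.

Projection to the torus increases neither $\ell^1$ norms nor distances. The support lies within distance $d(M_0+1)R$ of $j$. With $\theta_0=1/((d+1)(M_0+1))$, we therefore obtain

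$$\sum_i\big|(A^{\ell_j}\pi^j)[i]\big|\,e^{\theta_0(d_{\mathcal G}(i,j)+\ell_j+1)}\le\tfrac12.\tag{21}$$

Substituting (6) into the error dynamics gives

$$\zeta_{t+1}=r_t+\sum_jA^{\ell_j}\pi^j\,\zeta_{t-\ell_j}[j].$$

For $e_0=\delta_j$ and $r=0$, (21) and a geometric series show that

$$\sum_{s,i}e^{\theta_0(s+d_{\mathcal G}(i,j))}|\zeta_s[i]|\le2.$$

By (6), the pair $(e_s[i],v_s[i])$ is a combination of values $\zeta_{s-s'}[l]$ with $s'+d_{\mathcal G}(i,l)\le CR_l$ and coefficients at most $e^{CR_l}$. This proves the bound on $\Gamma_s[i,j]$, with

$$\Upsilon_i=C\sum_le^{CR_l}\,\mathbf 1\{d_{\mathcal G}(i,l)\le CR_l\}.$$

It remains to bound the moments of $\Upsilon_i$. Let $R\ge2R_0$ be an integer. If $R<n$, the Chernoff bound gives $\mathbb P(R_l>R)\le e^{-pR^d/8}$. If $R\ge n$, the interval $[R_0,R]$ contains a multiple of $n$, so $R_l\le R$ on $\mathcal A$. Since $d\ge2$, the variable $R_l$ thus has exponential moments of all orders on $\mathcal A$, uniformly in $n$.

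Finally, bound the indicator in $\Upsilon_i$ by $e^{CR_l-d_{\mathcal G}(i,l)}$ and sum over $l$. This gives $\|\Upsilon_i\|_{(q)}\le C_q$. ∎
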